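\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\definedas}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{The Learned-Miller--Thomas Lower Confidence Bound Keeps Its Coverage Under Optimistic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaffke, and later Learned-Miller and Thomas, proposed a confidence bound for a mean that is about as tight as Student's but needs only a limit on the support. Vlassis and Thomas recently proved that it has guaranteed coverage at every fixed sample size. We prove that, for independent nonnegative observations, the lower bound keeps this guarantee with no correction when the sample size depends on the data \emph{optimistically}, meaning that larger observations never make further sampling less likely. At a fixed horizon, this covers Thompson sampling, UCB and $\epsilon$-greedy with two arms. It also covers index policies with any number of arms, provided that each index depends only on its own arm's record and is nondecreasing in the rewards. For these algorithms, the probability that several arms' bounds all fail is at most the product of their nominal error rates. The guarantee is necessarily one-sided: an optimistic rule can drive the coverage of the upper bound arbitrarily close to zero.
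\end{abstract}

\section{Introduction}

Suppose that we want to certify that the mean reward of an action is high, using rewards that a learning algorithm collected. The algorithm returned to the action more often when its early rewards were good. The number of samples therefore depends on their values, and a guarantee proved for a fixed sample size no longer applies. The analyst can:
\begin{itemize}
\item use a confidence sequence, which holds at all sample sizes at once, and must be wider as a result;
\item reweight the observations and appeal to a central limit theorem;
\item show that the sample size is asymptotically deterministic, which is false for some common algorithms;
\item ignore how the data were collected and report a fixed-sample bound.
\end{itemize}
In this paper, we show that the last choice is valid for lower bounds under a broad class of sampling rules, if the bound is the one studied by \citet{gaffke} and \citet{lmt}. Their conjecture that this bound has guaranteed coverage at fixed sample sizes was proved by \citet{vt}. For i.i.d.~bounded data with positive variance, the bound agrees with the normal-theory bound to first order \citep{ming}. Our result therefore combines a finite-sample guarantee, the width of a fixed-sample normal interval, and a data-dependent sample size. By the law of the iterated logarithm, no method can offer all three for arbitrary sampling rules.

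\subsection{Problem Statement}

Let $X_1,X_2,\dotsc$ be independent random variables, and write $X_{1:n}=(X_1,\dotsc,X_n)$. We observe $X_{1:N}$, where $N$ is a random nonnegative integer. We call $N$ \emph{optimistic} if for every $n\geq 0$,
\begin{equation}
\label{eq:optimistic}
\Pr(N>n\mid X_1,X_2,\dotsc)=r_n(X_{1:n})
\end{equation}
for some Borel function $r_n$ that is nondecreasing in each argument. Thus the rule cannot look ahead, it may use outside randomness, and raising an observation never lowers the chance of getting more than $n$ samples. The term comes from \citet{shin}, who use a pathwise form of the condition. The analyst does not need to know the functions $r_n$.

We ask whether a lower confidence bound, computed from $X_{1:N}$ as though $N$ had been fixed in advance, still has its nominal coverage. We present the following results:
\begin{itemize}
\item a proof that the Learned-Miller--Thomas lower bound does, for nonnegative observations, every optimistic $N$, and every confidence level (Theorem~\ref{thm:main});
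\item coverage for each arm under three classes of bandit algorithms with a fixed horizon, and a product bound on simultaneous failures for two of the classes (Theorem~\ref{thm:bandit});
\item the same guarantee under optimistic sampling for the Clopper--Pearson lower bound and, for data in $[0,1]$ and confidence at least $1/2$, for those of Anderson and Hoeffding (Corollary~\ref{cor:hoeffding});
\item an asymptotic guarantee under optimistic sampling for Student's lower bound, for nondegenerate i.i.d.~data with a finite third moment (Corollary~\ref{cor:student});
\item a proof that a monotone \emph{upper} bound is valid under all optimistic rules only if it is a confidence sequence (Proposition~\ref{prop:upper}).
\end{itemize}

\section{Guaranteed Coverage Under Optimistic Sampling}

Let $E_0,E_1,\dotsc$ be independent standard exponential random variables. For a sample size $n$, let $D_i=E_i/(E_0+\dotsb+E_n)$. These weights are distributed as the spacings of $n$ uniform points in $[0,1]$. For a fixed nonnegative sample $x_{1:n}$ and $\alpha\in(0,1)$, define
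\begin{equation*}
\ell_\alpha(x_{1:n})\definedas\inf\Big\{t:\Pr\Big(\sum_{i=1}^n x_iD_i\leq t\Big)\geq\alpha\Big\}.
\end{equation*}
The empty sample gives $\ell_\alpha=0$. For data in $[0,1]$ we have $\ell_\alpha(x)=1-m_\alpha(1-x)$, where $m_\alpha$ is the upper bound of \citet{lmt}. Both bounds are nondecreasing in each observation.

\begin{center}
\noindent\fbox{\begin{minipage}{0.92\textwidth}
\begin{theorem}
\label{thm:main}
Let $X_1,X_2,\dotsc$ be independent nonnegative random variables, each with mean at most $\mu$, and let $N$ be optimistic. Then for all $\alpha\in(0,1)$,
\begin{equation*}
\Pr\big(\ell_\alpha(X_{1:N})\leq\mu\big)\geq 1-\alpha.
\end{equation*}
\end{theorem}
\end{minipage}}
\end{center}

A constant $N$ is optimistic, so this contains the theorem of \citet{vt}. Our proof builds on their ideas but does not use their result. By reflection, the upper bound $m_\alpha$ keeps its coverage when the functions $r_n$ are non\emph{increasing}.

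\section{Understanding the Theorem}

In this section we explain why fixed-sample validity is not enough, and isolate the property that we will prove instead.

\subsection{Validity and Monotonicity Are Not Enough}

Fix $k$. At sample size $k+j$, where $1\leq j\leq k$, use the lower bound $\alpha x_j$, and at all other sample sizes use $0$. These bounds are monotone, and each is valid by Markov's inequality. Now take Bernoulli observations with mean $\alpha/2$, and let $N=k+\max\{j\leq k:X_j=1\}$, with $N=k$ if there is no such $j$. This rule is optimistic, yet the bound fails with probability $1-(1-\alpha/2)^k$, which tends to one as $k$ grows. We therefore need a relation between the failure events at different sample sizes.

\subsection{A Telescoping Sum}

We write $\E[Z;A]$ for $\E[Z\one_A]$. We will construct random variables $U_0,U_1,\dotsc$, each uniform on $[0,1]$, such that the bound can fail at sample size $n$ only if $U_n\leq\alpha$. They will also satisfy
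\begin{equation}
\label{eq:key}
\E[r(X_{1:n});\,U_{n+1}\leq\alpha]\;\leq\;\E[r(X_{1:n});\,U_n\leq\alpha]
\end{equation}
for all $n\geq0$, all $\alpha\in(0,1]$, and all bounded nondecreasing Borel functions $r$. Informally, a failure at time $n$ is stronger evidence that the first $n$ observations were large than a failure at time $n+1$ is.

\begin{lemma}
\label{lem:telescope}
Let $N$ be optimistic. Suppose that each $U_n$ is uniform, that \eqref{eq:key} holds, and that the sequence $(U_n)$ is conditionally independent of $N$ given $X_1,X_2,\dotsc$. Then $\Pr(U_N\leq\alpha)\leq\alpha$.
\end{lemma}
\begin{proof}
Let $h_n=\Pr(N>n,\,U_n\leq\alpha)$. Then $\Pr(N=0,\,U_0\leq\alpha)=\alpha-h_0$. For $n\geq1$, applying \eqref{eq:key} to the function $r_{n-1}$ of \eqref{eq:optimistic} gives
\begin{equation*}
\Pr(N=n,\,U_n\leq\alpha)=\Pr(N>n-1,\,U_n\leq\alpha)-h_n\leq h_{n-1}-h_n.
\end{equation*}
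Sum over $n$.
\end{proof}

\subsection{Samples Driven by One Uniform Variable}

Inequality \eqref{eq:key} will come from the following standard rearrangement fact.

\begin{lemma}
\label{lem:rearrange}
Let $U$ be uniform and let $R$ be bounded and nonincreasing on $[0,1]$. If $Z$ has the distribution of $R(U)$ and $\Pr(A)=\alpha$, then $\E[Z;A]\leq\E[R(U);\,U\leq\alpha]$.
\end{lemma}
\begin{proof}
We have $Z\one_A\leq R(\alpha)\one_A+(Z-R(\alpha))_+$, with equality when $Z=R(U)$ and $A=\{U\leq\alpha\}$. The expectation of the right side is the same in both cases.
\end{proof}

For intuition, consider normal observations with known variance, and let $U_n$ be the one-sided $p$-value of the $z$-test. Given the residuals of the first $n$ observations, $X_{1:n}$ is a decreasing function of $U_n$, and both $U_n$ and $U_{n+1}$ are still uniform. Lemma~\ref{lem:rearrange} then gives \eqref{eq:key}. For a general distribution we need something to take the place of the residuals. This is the role of the chains in the next section.

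\section{Two-Point Distributions and Chains}
\label{sec:chains}

\citet{lmt} proved their conjecture for half-Bernoulli distributions by listing the $n+1$ possible sorted samples in increasing order. We now represent any independent two-point observations as a mixture of such increasing lists, in a way that is consistent as $n$ grows.

\subsection{Weighted Sums of Exponentials}

For a finite list $L$ of real numbers, let $W_L$ be the sum of its entries, each multiplied by its own independent standard exponential variable. Define
\begin{equation*}
G(L)\definedas\Pr(W_L\leq0).
\end{equation*}
The function $G$ is symmetric, is nonincreasing in each entry, and ignores entries equal to zero. We write $(L,y)$ for $L$ with $y$ appended. For $\mu\geq0$, the definition of $\ell_\alpha$ gives
\begin{equation}
\label{eq:fail}
\ell_\alpha(x_{1:n})>\mu\quad\Longleftrightarrow\quad G(x_1-\mu,\dotsc,x_n-\mu,-\mu)<\alpha.
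\end{equation}

If $L$ consists of at least two nonzero numbers, then $W_L$ has a continuous density $f_L$. This density is log-concave, since it is a convolution of log-concave densities. It is positive everywhere if $L$ has entries of both signs.

\begin{lemma}
\label{lem:delete}
Let $L$ consist of at least two nonzero numbers, and let $L\setminus y$ be $L$ with one entry $y$ deleted. Then $G(L\setminus y)=G(L)+yf_L(0)$.
\end{lemma}
\begin{proof}
Write $W_L=W+yE$, where $W=W_{L\setminus y}$. If $y>0$, then
\begin{equation*}
G(L\setminus y)-G(L)=\Pr(W\leq0<W+yE)=\E[e^{W/y};\,W\leq0]=yf_L(0).
\end{equation*}
If $y<0$, then in the same way $G(L)-G(L\setminus y)=\E[e^{W/y};\,W>0]=-yf_L(0)$.
\end{proof}

\subsection{Chains}

For $a,b>0$, the mean-zero distribution on $\{a,-b\}$ gives the \emph{high} value $a$ probability $b/(a+b)$. Fix $n$ such pairs $(a_i,b_i)$. A \emph{chain} is an ordering of the $n$ coordinates. To describe it, relabel the coordinates so that the ordering is $1,\dotsc,n$, and let
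\begin{align*}
\y^j&\definedas(a_1,\dotsc,a_j,-b_{j+1},\dotsc,-b_n),&&0\leq j\leq n,\\
L_j&\definedas(a_1,\dotsc,a_j,-b_j,\dotsc,-b_n),&&1\leq j\leq n.
\end{align*}
Up to order, $L_j=(\y^j,-b_j)=(\y^{j-1},a_j)$. The \emph{threshold} of coordinate $j$ is $g_j\definedas G(L_j)$. We also set $g_0=1$ and $g_{n+1}=0$. Passing from $L_j$ to $L_{j+1}$ replaces $-b_j$ by $a_{j+1}$, so the thresholds are nonincreasing.

A chain generates a sample from one uniform variable $U$: coordinate $j$ is high if and only if $U\leq g_j$. The sample is a nonincreasing function of $U$, and it equals $\y^j$ with probability $g_j-g_{j+1}$. If $\y$ is the generated sample, then
\begin{equation}
\label{eq:below}
U\leq G(\y,-B)\qquad\text{for every }B\geq\max(0,b_1,\dotsc,b_n).
\end{equation}
Indeed, if $\y=\y^j$ with $j\geq1$, then $U\leq G(\y^j,-b_j)\leq G(\y^j,-B)$. If $\y=\y^0$, then the right side equals one.

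\subsection{Adding One Observation}

\begin{lemma}
\label{lem:insert}
Fix a chain on $n\geq0$ coordinates and a new pair $a,b>0$. The new coordinate can be inserted at a random position, independent of $U$, so that in the sample generated by the enlarged chain:
\begin{enumerate}
\item[(i)] the old coordinates have the same joint distribution as under the old chain;
\item[(ii)] the new coordinate is independent of them, and is high with probability $q=b/(a+b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the new coordinate is placed after the first $J$ old ones, where $0\leq J\leq n$. Define
\begin{equation*}
g_j^+=G(L_j,a),\quad g_j^-=G(L_j,-b),\quad c_j=G(\y^j,a,-b),\quad d_j=G(\y^j,-b),
\end{equation*}
with $g_0^+=1$ and $g_{n+1}^+=0$. In the enlarged chain, old coordinate $j$ has threshold $g_j^-$ if $j\leq J$ and $g_j^+$ if $j>J$. The new coordinate has threshold $c_J$.

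\emph{Choosing the position.} Lemma~\ref{lem:delete} gives $g_j^+<g_j<g_j^-$ for $1\leq j\leq n$. Let
\begin{equation*}
\theta_0=0,\qquad\theta_j=\frac{g_j^--g_j}{g_j^--g_j^+}\in(0,1)\quad(1\leq j\leq n),\qquad\theta_{n+1}=1.
\end{equation*}
We claim that $\theta_j$ is nondecreasing in $j$. By the proof of Lemma~\ref{lem:delete},
\begin{equation}
\label{eq:odds}
\frac{\theta_j}{1-\theta_j}=\frac{\int_0^\infty e^{-s/b}f_{L_j}(s)\,ds}{\int_{-\infty}^0e^{s/a}f_{L_j}(s)\,ds}\qquad(1\leq j\leq n).
\end{equation}
For $1\leq j<n$, the density $f=f_{\y^j}$ is positive and log-concave. Hence
\begin{equation*}
\frac{f_{L_{j+1}}(s)}{f(s)}=\E\,\frac{f(s-a_{j+1}E)}{f(s)}\qquad\text{and}\qquad
\frac{f_{L_j}(s)}{f(s)}=\E\,\frac{f(s+b_jE)}{f(s)}
\end{equation*}
are respectively nondecreasing and nonincreasing in $s$. So $f_{L_{j+1}}/f_{L_j}$ is nondecreasing. Let $\rho$ be its value at zero. Going from $j$ to $j+1$ multiplies the numerator of \eqref{eq:odds} by at least $\rho$ and the denominator by at most $\rho$, which proves the claim. We may therefore choose $J$ with $\Pr(J<j)=\theta_j$.

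\emph{The old coordinates.} Their relative order has not changed, so they still form one of the samples $\y^0,\dotsc,\y^n$. Old coordinate $j$ is high with probability $\theta_jg_j^++(1-\theta_j)g_j^-=g_j$. This proves (i).

\emph{An identity.} We next show that for $0\leq j\leq n$ and $i\in\{j,j+1\}$,
\begin{equation}
\label{eq:identity}
\theta_i(c_j-g_i^+)=q(d_j-g_i).
\end{equation}
If $1\leq i\leq n$, then $L_i=(\y^j,x)$, where $x$ is $-b_j$ or $a_{j+1}$. Let $u=f_{(L_i,a,-b)}(0)$ and $v=f_{(L_i,-b)}(0)$. Applying Lemma~\ref{lem:delete} to these two lists gives
\begin{align*}
g_i^--g_i^+&=(a+b)u,&c_j-g_i^+&=(x+b)u,\\
g_i^--g_i&=bv,&d_j-g_i&=(x+b)v.
\end{align*}
The left column shows that $\theta_iu=qv$, and the right column then gives \eqref{eq:identity}. If $i=0$, both sides of \eqref{eq:identity} vanish, because $d_0=1$. If $i=n+1$, the identity reads $c_n=qd_n$. This holds because $G(L,-b)=\E e^{-W_L/b}=\prod_{y\in L}b/(b+y)$ for any list $L$ of positive numbers.

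\emph{The new coordinate.} Consider the event that the old coordinates form $\y^j$ and the new coordinate is high. If $J<j$, this is the event $g_{j+1}^+<U\leq g_j^+$. If $J=j$, it is the event $g_{j+1}^+<U\leq c_j$. If $J>j$, it is impossible. Its probability is therefore
\begin{align*}
&\theta_j(g_j^+-g_{j+1}^+)+(\theta_{j+1}-\theta_j)(c_j-g_{j+1}^+)\\
&\qquad=\theta_{j+1}(c_j-g_{j+1}^+)-\theta_j(c_j-g_j^+)\\
&\qquad=q(g_j-g_{j+1}),
\end{align*}
where the last step uses \eqref{eq:identity}. Together with (i), this proves (ii).
\end{proof}

For example, let the old chain consist of the pair $(1,1)$, and let the new pair be $(2,1)$. With probability $3/7$ the new coordinate goes first, and the thresholds are $5/9$ and $1/6$. Otherwise it goes second, and they are $3/4$ and $1/6$. The samples $(1,2)$, $(-1,2)$, $(1,-1)$ and $(-1,-1)$ then have probabilities $1/6$, $1/6$, $1/3$ and $1/3$, as independence requires.

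\section{General Distributions}

\subsection{A Conditional Analysis}

Let $X_1,X_2,\dotsc$ be independent and integrable, and put $Y_i=X_i-\E X_i$. We use the classical representation of a mean-zero distribution as a mixture of two-point distributions. Let the random pair $(a_i,b_i)$ equal $(0,0)$ with probability $\Pr(Y_i=0)$, and on $(0,\infty)^2$ let it have the distribution
\begin{equation}
\label{eq:pairs}
\frac{a+b}{\E(Y_i)_+}\Pr(Y_i\in da)\Pr(-Y_i\in db).
\end{equation}
Since $\E(Y_i)_+=\E(Y_i)_-$, drawing this pair and then drawing from the mean-zero distribution on $\{a_i,-b_i\}$ reproduces the distribution of $Y_i$. We attach such a pair to each $Y_i$, by sampling it from its conditional distribution given $Y_i$ with fresh randomness. Let $B_n=\max(0,b_1,\dotsc,b_n)$.

\begin{proposition}
\label{prop:pivots}
Using the observations, their pairs, and fresh randomness, one can construct uniform variables $U_0,U_1,\dotsc$ that satisfy \eqref{eq:key} and, almost surely,
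\begin{equation}
\label{eq:pivot}
U_n\leq G(Y_1,\dotsc,Y_n,-B_n).
\end{equation}
\end{proposition}

\begin{proof}
We first work in an auxiliary experiment. Draw all of the pairs. Let $\sigma_0$ be the empty chain, and obtain $\sigma_{n+1}$ from $\sigma_n$ by inserting pair $n+1$ as in Lemma~\ref{lem:insert}. A pair $(0,0)$ is not inserted, and its coordinate is always zero. The insertion probabilities are measurable functions of the pairs. Let $U$ be an independent uniform variable, and let $Y^{(n)}$ be the sample that $\sigma_n$ generates from $U$, with its coordinates in their original order.

By Lemma~\ref{lem:insert} and induction, given the pairs, the coordinates of $Y^{(n)}$ are independent and have the required two-point distributions. So $Y^{(n)}$ and $Y_{1:n}$ have the same joint distribution with the first $n$ pairs. In the original experiment, draw $U_n$ from the conditional distribution of $U$ given these pairs and $Y^{(n)}=Y_{1:n}$. Then $(Y_{1:n},B_n,U_n)$ has the distribution of $(Y^{(n)},B_n,U)$. In particular, $U_n$ is uniform, and \eqref{eq:pivot} follows from \eqref{eq:below}.

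To prove \eqref{eq:key}, regard $r$ as a nondecreasing function of the centered observations. In the auxiliary experiment, condition on the pairs and on $\sigma_n$. Then $r(Y^{(n)})=R(U)$ for a nonincreasing function $R$. By Lemma~\ref{lem:insert}(i), $Z=r(Y^{(n+1)}_{1:n})$ has the same conditional distribution as $R(U)$. The event $U\leq\alpha$ has conditional probability $\alpha$. Applying Lemma~\ref{lem:rearrange} and removing the conditioning gives
\begin{equation*}
\E[r(Y^{(n+1)}_{1:n});\,U\leq\alpha]\leq\E[r(Y^{(n)});\,U\leq\alpha],
\end{equation*}
which is \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $X_i\geq0$ and $\E X_i\leq\mu$, we have $B_n\leq\mu$ and $X_i-\mu\leq Y_i$ almost surely. By \eqref{eq:pivot} and the monotonicity of $G$,
\begin{equation*}
U_n\leq G(X_1-\mu,\dotsc,X_n-\mu,-\mu)\qquad\text{for all }n.
\end{equation*}
So by \eqref{eq:fail}, $\ell_\alpha(X_{1:N})>\mu$ implies $U_N<\alpha$. The $U_n$ were built from the observations and fresh randomness, so they are conditionally independent of $N$. Lemma~\ref{lem:telescope} shows that this event has probability at most $\alpha$.\hfill$\square$

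\section{Bandit Algorithms}

There are $K\geq2$ arms, and the $i^\text{th}$ pull of arm $k$ returns $X_{k,i}$. All rewards are independent and nonnegative, and those of arm $k$ have mean at most $\mu_k$. An algorithm, which may use an independent random seed, makes a fixed total number $T$ of pulls. Let $N_k$ be the number of pulls of arm $k$. We consider three classes of algorithms. Ties are broken by the arms' labels.

\begin{enumerate}
\item[(A)] \emph{Two-arm monotone rules.} Here $K=2$. Each decision is a function of the seed, the round, and the two lists of observed rewards. Raising an observed reward of the chosen arm does not change the decision. Examples are $\epsilon$-greedy, UCB with any exploration schedule, and Gaussian or beta--Bernoulli Thompson sampling, with posterior draws generated by quantile functions.

\item[(B)] \emph{Monotone index policies.} After $n\geq0$ pulls, arm $k$ has an index $I_{k,n}\in[-\infty,\infty]$, which is a function of the seed and $X_{k,1:n}$ and is nondecreasing in these rewards. The arm with the largest current index is pulled. The index may involve $T$, but not the current round. Examples are the greedy policy, and UCB or KL-UCB with a bonus determined by $n$ and $T$. The class also contains the rule that picks arms with probabilities proportional to positive weights $w_{k,n}$ that are nondecreasing functions of $X_{k,1:n}$, such as Boltzmann exploration at a fixed temperature. For that rule, take $I_{k,n}=-\sum_{j=0}^nE_{k,j}/w_{k,j}$ with independent exponential seeds $E_{k,j}$.

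\item[(C)] \emph{Elimination on a fixed schedule.} At each stage, every remaining arm receives a preset number of pulls, and a preset number of arms with the highest sample means remain. Successive halving is an example.
\end{enumerate}

\begin{theorem}
\label{thm:bandit}
Fix $\alpha_1,\dotsc,\alpha_K\in(0,1)$, and let $F_k$ be the event $\ell_{\alpha_k}(X_{k,1:N_k})>\mu_k$. For an algorithm in class (A), (B) or (C), we have $\Pr(F_k)\leq\alpha_k$ for each arm. For an algorithm in class (A) or (B), every set $S$ of arms satisfies
\begin{equation}
\label{eq:product}
\Pr\Big(\bigcap_{k\in S}F_k\Big)\leq\prod_{k\in S}\alpha_k.
\end{equation}
\end{theorem}

With $\alpha_k=\alpha/K$, the first statement gives a valid lower bound for an arm that is selected after seeing the data. The second says that competition for the same $T$ pulls cannot make simultaneous failures more likely than the nominal rates would allow for independent experiments.

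We make no claim here for Thompson sampling, $\epsilon$-greedy, or round-dependent indices with three or more arms, or for horizons chosen from the data. Theorem~\ref{thm:main} applies to such designs only if \eqref{eq:optimistic} can be verified. Throughout the proof of Theorem~\ref{thm:bandit}, we condition on the seed.

\subsection{Coverage for One Arm}

Fix the rewards of all arms other than $k$. Whether $N_k>n$ is then determined by $X_{k,1:n}$. By Theorem~\ref{thm:main}, it suffices to show that raising the rewards of arm $k$ cannot lower $N_k$.

For class (A), run the original and the raised experiments side by side. Whenever they have pulled arm $k$ equally often, they have seen the same rewards from the other arm. If the original experiment then pulls arm $k$, so does the raised one. Hence the raised experiment never falls behind.

For class (C), suppose that the same arms enter a stage in both experiments and that arm $k$ survives it in the original. Then it also survives in the raised experiment, together with the same competitors. The claim follows by induction over the stages.

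For class (B), give pull $n+1$ of arm $k$ the \emph{priority} $M_{k,n}=\min_{0\leq j\leq n}I_{k,j}$. At every round, the chosen arm has the highest current priority, and each other arm's index equals its priority. This is true at the start. After a pull, either the arm's new index is at least its old priority, in which case its priority is unchanged and it is chosen again, or every arm's index equals its priority. So the statement holds by induction.

The algorithm therefore merges the $K$ nonincreasing sequences of priorities and makes the first $T$ pulls in the merged list. For $n<T$, we have $N_k>n$ exactly when $M_{k,n}$ beats entry $T-n$ in the merged list of the other arms. Thus
\begin{equation}
\label{eq:halfline}
\{N_k>n\}=\{M_{k,n}\in H_n\},
\end{equation}
where $H_0\supseteq H_1\supseteq\dotsb$ are upward-closed subsets of $[-\infty,\infty]$ that depend only on the other arms, and $H_n$ is empty for $n\geq T$. Since $M_{k,n}$ is nondecreasing in the rewards, the claim follows.

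\subsection{Simultaneous Failures}

Apply Proposition~\ref{prop:pivots} to each arm separately, and let $\phi_{k,n}=\one\{U_{k,n}\leq\alpha_k\}$. For $k\notin S$, replace $\alpha_k$ by one. As in the proof of Theorem~\ref{thm:main}, it suffices to show that
\begin{equation}
\label{eq:phi}
\E\prod_{k}\phi_{k,N_k}\leq\prod_k\alpha_k.
\end{equation}

\emph{Class (A).} Write $l=T-m-1$. Since $N_1+N_2=T$,
\begin{align*}
\phi_{1,N_1}\phi_{2,N_2}=\phi_{1,0}\phi_{2,T}
&+\sum_{m=0}^{T-1}\one\{N_1>m\}\,\phi_{2,l}\,(\phi_{1,m+1}-\phi_{1,m})\\
&+\sum_{m=0}^{T-1}\big(\one\{N_2>l\}-1\big)\,\phi_{1,m}\,(\phi_{2,l+1}-\phi_{2,l}).
\end{align*}
The first term has expectation $\alpha_1\alpha_2$. Each term of the first sum has nonpositive expectation, by conditioning on arm 2 and applying \eqref{eq:key} to arm 1. The same argument with the arms exchanged handles the second sum.

\emph{Class (B).} Fix an arm $k$ and drop its subscript. For each $n$, define the distribution of a variable $\widetilde M_n$ by
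\begin{equation*}
\Pr(\widetilde M_n\in H)=\E[\phi_n;\,M_n\in H]/\alpha.
\end{equation*}
If $H$ is upward closed, then $M_{n+1}\leq M_n$ and \eqref{eq:key} give
\begin{equation*}
\E[\phi_{n+1};\,M_{n+1}\in H]\leq\E[\phi_{n+1};\,M_n\in H]\leq\E[\phi_n;\,M_n\in H].
\end{equation*}
These distributions therefore decrease stochastically with $n$. Evaluating their quantile functions at one fresh uniform variable produces a nonincreasing sequence $(\widetilde M_n)$. Regard it as the priority sequence of a substitute for arm $k$, and let $\widetilde N$ be the number of pulls that the substitute receives. Given the other arms, \eqref{eq:halfline} and \eqref{eq:key} show that for $n\geq1$,
\begin{align*}
\E[\phi_n;\,N=n]&=\E[\phi_n;\,M_{n-1}\in H_{n-1}]-\E[\phi_n;\,M_n\in H_n]\\
&\leq\alpha\Pr(\widetilde M_{n-1}\in H_{n-1})-\alpha\Pr(\widetilde M_n\in H_n)\\
&=\alpha\Pr(\widetilde N=n).
\end{align*}
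For $n=0$ the first and last expressions are equal.

The other arms receive the first $T-N$ pulls of their own merged list. So, given those arms, the product of their factors in \eqref{eq:phi} is a nonnegative function $\psi(N)$, and we have shown that $\E[\phi_N\psi(N)]\leq\alpha\,\E\psi(\widetilde N)$. In other words, the expectation in \eqref{eq:phi} does not decrease if we replace arm $k$ by its substitute and its factor by $\alpha_k$. This argument only requires the other arms to have nonincreasing priorities and to be independent of arm $k$. We can thus apply it to each arm in turn, which proves \eqref{eq:phi} and Theorem~\ref{thm:bandit}.\hfill$\square$

\section{Related Work}

We divide earlier work according to whether it gives coverage in finite samples.

\subsection{Prior Methods with Guaranteed Coverage}

The closest work is that of \citet{vt}. The reduction to two-point distributions, the use of chains, the insertion of one coordinate at a time, and the appeal to log-concavity all come from their proof. Their chain measures dominate the product distribution on increasing functions, which is enough at one sample size. In Lemma~\ref{lem:telescope}, each $h_n$ appears with both signs, so we need an exact representation that is built in the order in which the data arrive. The thresholds of Section~\ref{sec:chains} provide one. They are winning probabilities in the gladiator game of \citet{kaminsky}, and Lemma~\ref{lem:delete} is a form of the classical recurrence for divided differences and B-splines \citep{deboor}. \citet{ming} and \citet{zhu} give further results on finite-sample tests for nonnegative means.

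Confidence sequences \citep{darling,howard,wsr} are valid under every sampling rule, and they are two-sided. In exchange, for i.i.d.~data with variance $\sigma^2>0$, their distance from the sample mean must be of order at least $\sigma\sqrt{\ln\ln n/n}$ infinitely often on the event of coverage. Betting methods can attain the normal width at a sample size chosen in advance \citep{martinez}, but the number of pulls of an arm is not known in advance.

In group sequential testing, it is well known that stopping for futility cannot increase the type I error \citep{jennison}. That argument makes no claim of efficacy when the trial stops early. In Theorem~\ref{thm:main}, the bound is reported wherever sampling ends, and it can fail at many different sample sizes.

\subsection{Prior Methods without Guaranteed Coverage}

\citet{nie} and \citet{shin} showed that optimistic sampling makes the sample mean negatively biased. We take the monotonicity condition from them, together with the idea of comparing two runs on a table of rewards. The sign of the bias does not control a tail probability, and Theorem~\ref{thm:main} can be read as the corresponding statement about coverage. The description of index policies by running minima is standard in the theory of the Gittins index \citep{weber}.

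Asymptotically valid intervals can be obtained by correcting or reweighting the estimator \citep{deshpande,zhang,hadad}. The uncorrected normal interval is asymptotically valid when the sample sizes are asymptotically deterministic \citep{lai}, as \citet{khamaru} established for a UCB algorithm. These results are two-sided. Corollary~\ref{cor:student} below is one-sided, but needs neither reweighting nor stable sample sizes.

\section{Theoretical Analysis}

In this section we draw consequences for the classical lower bounds, and then show what happens on the other side.

\subsection{The Bounds of Anderson and Hoeffding}

For samples in $[0,1]$ and $\alpha\leq1/2$, Theorems 1 and 2 of \citet{lmt} give
\begin{equation}
\label{eq:dominance}
m_\alpha(x_{1:n})\leq m_\alpha^\text{Anderson}(x_{1:n})\leq\bar x_n+\sqrt{\frac{\ln(1/\alpha)}{2n}},
\end{equation}
where $\bar x_n$ is the sample mean and the last two expressions are the upper bounds of \citet{anderson} and \citet{hoeffding}. For a sample of $j\geq1$ ones and $n-j$ zeros, $\sum_ix_iD_i$ has the $\operatorname{Beta}(j,n-j+1)$ distribution, so $\ell_\alpha$ is the Clopper--Pearson lower bound. Reflecting \eqref{eq:dominance} and applying Theorem~\ref{thm:main} yields the following.

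\begin{corollary}
\label{cor:hoeffding}
Let the $X_i$ be independent, with values in $[0,1]$ and mean $\mu$, and let $N\geq1$ be optimistic. For $0<\alpha\leq1/2$, Anderson's lower bound has coverage at least $1-\alpha$, and
\begin{equation*}
\Pr\bigg(\bar X_N-\mu>\sqrt{\frac{\ln(1/\alpha)}{2N}}\bigg)\leq\alpha.
\end{equation*}
For Bernoulli observations, the Clopper--Pearson lower bound has coverage at least $1-\alpha$ for all $\alpha\in(0,1)$.
\end{corollary}

Thus the usual union bound over the possible values of $N$ is unnecessary for this tail.

\subsection{Student's Bound}

Student's lower bound is $\bar X_n-t_{1-\alpha,n-1}s_n/\sqrt n$, where $s_n$ is the sample standard deviation. It does not have the exact property of Theorem~\ref{thm:main}, even for standard normal data. Let $\alpha<1/4$, so that $t_{1-\alpha,1}>1$, and let $A$ be the event $\max(X_1,X_2)>c$. Take $N=m>2$ on $A$ and $N=2$ otherwise. This rule is optimistic. As $m\to\infty$, the failure probability tends to
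\begin{equation*}
\alpha+\Pr(A)\bigg[\alpha-\Pr\bigg(\frac{X_1+X_2}{|X_1-X_2|}>t_{1-\alpha,1}\;\bigg|\;A\bigg)\bigg].
\end{equation*}
Given $A$, the ratio tends to one in probability as $c\to\infty$, so this limit exceeds $\alpha$ for large $c$. The guarantee does return when all of the likely sample sizes are large.

\begin{corollary}
\label{cor:student}
Let the $X_i$ be i.i.d.~real random variables with positive variance and $\E|X_1|^3<\infty$, and let $\alpha\in(0,1)$. Along any sequence of optimistic sample sizes that tends to infinity in probability, the lower limit of the coverage of Student's lower bound is at least $1-\alpha$.
\end{corollary}

\begin{proof}
By \eqref{eq:pairs}, $\E b_1^2<\infty$. So, almost surely, $B_n$ and $\max_{i\leq n}|Y_i|$ are $o(\sqrt n)$, while $\sum_{i\leq n}Y_i^2/n$ tends to the variance. Let $Z_n=\sum_{i\leq n}Y_i/(\sum_{i\leq n}Y_i^2)^{1/2}$, and let $\Phi$ be the standard normal distribution function. The Berry--Esseen inequality, applied to the exponential variables in the definition of $G$, gives
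\begin{equation*}
G(Y_1,\dotsc,Y_n,-B_n)-\Phi(-Z_n)\to0\qquad\text{almost surely}.
\end{equation*}
With $t=t_{1-\alpha,n-1}$, Student's bound fails only if $Z_n>t\sqrt{n/(n-1+t^2)}$, and this threshold tends to $\Phi^{-1}(1-\alpha)$. Fix $\epsilon\in(0,1-\alpha)$. By \eqref{eq:pivot}, there is an almost surely finite $\nu$ such that a failure at any $n\geq\nu$ implies $U_n\leq\alpha+\epsilon$. The distribution of $\nu$ does not depend on the sampling rule. By Lemma~\ref{lem:telescope}, for every $m$ the failure probability is at most
\begin{equation*}
\alpha+\epsilon+\Pr(N<m)+\Pr(\nu>m).
\end{equation*}
Take the upper limit along the sequence of rules, and then let $m\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Upper Bounds}

For upper bounds, restricting attention to optimistic rules gains nothing.

\begin{proposition}
\label{prop:upper}
For $n\geq1$, let $u_n(x_{1:n})$ be Borel and nondecreasing in each observation. Then
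\begin{equation*}
\sup_N\Pr\big(u_N(X_{1:N})<\mu\big)=\Pr\big(u_n(X_{1:n})<\mu\text{ for some }n\big),
\end{equation*}
where the supremum is over bounded optimistic $N\geq1$. If $u_n=m_\alpha$ and the observations are i.i.d.~in $[0,1]$ with mean $\mu$ and positive variance, both sides equal one.
\end{proposition}

\begin{proof}
The left side is clearly at most the right. For the reverse inequality, let $N$ be the first $n$ with $u_n<\mu$, capped at $T$. For $n<T$, the event $N>n$ says that $u_j\geq\mu$ for all $j\leq n$, so $N$ is optimistic. Let $T\to\infty$.

By \eqref{eq:dominance}, and because $m_\alpha\leq m_{1/2}$ for $\alpha>1/2$, we have $m_\alpha\leq\bar X_n+c/\sqrt n$ for a constant $c$. The law of the iterated logarithm gives $\liminf_n\sqrt n(\bar X_n-\mu)=-\infty$ almost surely, which proves the last statement.
\end{proof}

A two-sided interval for optimistically sampled data in $[0,1]$ can therefore take $\ell_{\alpha/2}$ as its lower end, and a confidence sequence with error probability $\alpha/2$ as its upper end. Only the upper end has to be widened for adaptivity.

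\begin{thebibliography}{99}

\bibitem[Anderson(1969)]{anderson}
T.~W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bulletin of the International Statistical Institute}, 43, 1969.

\bibitem[Darling and Robbins(1967)]{darling}
D.~A. Darling and H.~Robbins. Confidence sequences for mean, variance, and median. \emph{Proceedings of the National Academy of Sciences}, 58, 1967.

\bibitem[de~Boor(1978)]{deboor}
C.~de~Boor. \emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem[Deshpande et~al.(2018)]{deshpande}
Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. In \emph{ICML}, 2018.

\bibitem[Gaffke(2005)]{gaffke}
N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics}, 14, 2005.

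\bibitem[Hadad et~al.(2021)]{hadad}
V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences}, 118, 2021.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Jennison and Turnbull(2000)]{jennison}
C.~Jennison and B.~W. Turnbull. \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman \& Hall/CRC, 2000.

\bibitem[Kaminsky et~al.(1984)]{kaminsky}
K.~S. Kaminsky, E.~M. Luks, and P.~I. Nelson. Strategy, nontransitive dominance and the exponential distribution. \emph{Australian Journal of Statistics}, 26, 1984.

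\bibitem[Khamaru and Zhang(2024)]{khamaru}
K.~Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.

\bibitem[Lai and Wei(1982)]{lai}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.

\bibitem[Learned-Miller and Thomas(2019)]{lmt}
E.~Learned-Miller and P.~S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

\bibitem[Martinez-Taboada and Ramdas(2026)]{martinez}
D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

\bibitem[Ming et~al.(2026)]{ming}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

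\bibitem[Nie et~al.(2018)]{nie}
X.~Nie, X.~Tian, J.~Taylor, and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. In \emph{AISTATS}, 2018.

\bibitem[Shin et~al.(2019)]{shin}
J.~Shin, A.~Ramdas, and A.~Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In \emph{NeurIPS}, 2019.

\bibitem[Vlassis and Thomas(2026)]{vt}
N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv preprint, 2026.

\bibitem[Waudby-Smith and Ramdas(2024)]{wsr}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.

\bibitem[Weber(1992)]{weber}
R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2, 1992.

\bibitem[Zhang et~al.(2020)]{zhang}
K.~W. Zhang, L.~Janson, and S.~A. Murphy. Inference for batched bandits. In \emph{NeurIPS}, 2020.

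\bibitem[Zhu and Duchi(2026)]{zhu}
Y.~Zhu and J.~C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

\end{thebibliography}

\end{document}
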